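# An Entropy Threshold for Attaining the Original CRLB in Gaussian ARX Systems When the One-Bit Quantizer Does Not See the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** One bit per sample is known to attain the Cramér–Rao lower bound of the unquantized data (original CRLB) when the quantizer reads both the input and the output. This paper determines how much the quantizer must be told about the input. We consider stable open-loop ARX systems with Gaussian noise whose input polynomial has no zero on the unit circle. The quantizer sees only the output, while the remote estimator knows the input and may send bits back. For bounded, persistently exciting, stationary ergodic inputs, the critical feedback rate is the conditional Kolmogorov–Sinai entropy of the input given the output. At or above this rate, one forward bit per sample attains the original CRLB in distribution and in covariance, using a protocol based on the input law and shared randomness. Below it, every protocol of finite forward rate fails at almost every parameter. With no feedback at all, the bound is attainable throughout the parameter set if and only if the input has zero entropy. In that case one explicit quantizer works for all such inputs, and it depends only on the autoregressive order.

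## 1 Introduction

### 1.1 Background and motivation

In the standard formulation of quantized identification, a sensor measures the output, and the estimator, which generates or records the input, is located elsewhere (Wang, Zhang and Yin, 2003). For FIR systems with Gaussian noise, comparing each output with a threshold inflates the asymptotic covariance by at least $\pi/2$ (You, 2015).

Liu, Ke, Shao and Zhao (2026) showed that a one-bit channel does not force this loss. Their quantizer runs recursive least squares and steers the remote estimate toward the local one, which attains the original CRLB. To do so, it needs every input at full precision. When the input originates at the estimator, this requires a second link whose cost is not counted.

This leads to two questions. Can a quantizer that sees only the output attain the original CRLB? If it cannot, how many bits about the input does it need?

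### 1.2 Related literature

For fixed thresholds, the CRLB of the quantized observations is attained by empirical measure methods (Wang and Yin, 2007) and by recursive algorithms, including the projection-free one of Li et al. (2026). You (2015) treats adaptive thresholds. Shi et al. (2026) design thresholds for systems with memory and ergodic inputs. All these quantizers act on the current output. The quantizer of Liu et al. (2026) uses the whole history, including the inputs.

Estimation from separately observed data was studied for independent pairs by Zhang and Berger (1988) and Ahlswede and Burnashev (1990); see the survey by Han and Amari (1998). Hadar et al. (2019) proved that estimating a correlation with $B$ interactive bits incurs a mean square error of order at least $1/B$. That bound does not exclude full efficiency when $B$ is a large multiple of the sample size. Han and Kobayashi (1987) found functions whose exact computation requires Slepian–Wolf rates. Our threshold is a statistical counterpart of that phenomenon. It also parallels the entropy thresholds for stabilization (Nair et al., 2004).

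Several ingredients come from earlier work. Perfect filtering of zero-entropy signals goes back to Furstenberg (1967); see also Furstenberg, Peres and Weiss (1995). We prove the version needed here, for signs of outputs with colored noise. The feedback code uses random binning (Slepian and Wolf, 1973; Cover, 1975). Conditioning on an auxiliary variable to create independence is a device of Ozarow (1980) and Bar-Yossef et al. (2004).

### 1.3 Main contributions

The results concern stable open-loop ARX systems with Gaussian noise, an input polynomial without unit-circle zeros, and bounded persistently exciting inputs. Let $h_\theta$ be the conditional entropy rate of a stationary ergodic input given the output.

i) **A sharp feedback threshold.** For each $R\ge0$, a one-bit protocol with at most $Rk+o(k)$ feedback bits by time $k$ is efficient at every $\theta$ with $h_\theta\le R$ (Theorem 3). It uses the input law and a shared seed. Every protocol with this feedback budget and any finite forward rate is inefficient at almost every $\theta$ with $h_\theta>R$ (Theorem 5). The input need not be independent, mixing, Gaussian or finitely valued.

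ii) **A universal quantizer without feedback.** One explicit quantizer attains the original CRLB for all quasi-stationary inputs of zero entropy, including periodic signals, multisines and chirps (Theorem 2). It knows neither the input, nor its law, nor the noise variance. For an ergodic input, zero entropy is also necessary for efficiency throughout the parameter set without feedback (Corollary 1).

iii) **A converse for arbitrary interaction.** The lost Fisher information is bounded below by the trace of a product of two conditional covariance matrices, one describing the input and one describing the output (Theorem 4). A finite rate leaves the second matrix nondegenerate in most directions. Efficiency therefore forces the quantizer to learn the input.

The results are asymptotic. We do not determine the size of the loss below the threshold.

### 1.4 Overview and notations

Section 2 formulates the problem, Section 3 constructs the algorithms, and Section 4 proves the main results. Section 5 gives examples and Section 6 concludes. Appendix A contains three lemmas.

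Logarithms are to base 2. The symbols $H$, $h_d$ and $I(\cdot\,;\cdot)$ denote entropy, differential entropy and mutual information. We write $x_i^j=(x_i,\dots,x_j)$ and $x_{<j}=(x_i)_{i<j}$. The shift of a sequence $u$ is $u^{(t)}=(u_{t+j})_{j\in\mathbb Z}$. Events indexed by $N$ are *negligible* if their probability is $O(N^{-p})$ for every $p$. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Problem formulation

Consider the system
$$A(q)y_k=B(q)u_k+d_k,\qquad k\ge1,\tag{1}$$
where $A(q)=1+\sum_{i=1}^m a_iq^{-i}$, $B(q)=\sum_{j=1}^n b_jq^{-j}$, $m\ge0$, $n\ge1$, and $y_k=0$ for $k\le0$. The input $u$ is indexed by $\mathbb Z$. Put
$$\theta=[a_1,\dots,a_m,b_1,\dots,b_n]^T,\qquad \phi_k=[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T,$$
so that $y_k=\phi_k^T\theta+d_k$. Define
$$\Phi_k=\sum_{t=1}^k\phi_t\phi_t^T,\qquad S_k=\sum_{t=1}^k\phi_td_t.$$

**Definition 1.** In a *protocol*, both sides may use a random seed $\xi$ independent of $(u,d)$ and all words exchanged so far. At time $k$:

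- the estimator sends a binary feedback word, which may depend on the inputs up to time $k$;
- the quantizer sends a binary forward word, which may depend on $y_1^k$;
- the estimator forms $\hat\theta_k$, which may depend on the inputs up to time $k$.

Word lengths are fixed in advance and may be zero. The protocol does not depend on $\theta$. The transcript up to time $k$ is $\Pi_k$. The *rate* in each direction is the upper limit of the number of bits sent by time $k$, divided by $k$. In a *one-bit protocol*, every forward word is a single bit.

### 2.2 Assumptions

**Assumption 1.** The noises $d_k$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The parameter belongs to the open set $\Theta$ on which $1+\sum a_iz^i\ne0$ for $|z|\le1$ and $\sum b_jz^j\neq0$ for $|z|=1$.

The last condition removes only a Lebesgue null set of stable systems. We use one of two input assumptions.

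**Assumption 2 (stochastic input).** The input is stationary, ergodic and independent of the noise. Moreover, $|u_k|\le1$ and $[\mathbb Eu_iu_j]_{i,j=1}^n>0$.

**Assumption 3 (deterministic input).** The input is a fixed sequence with $|u_k|\le1$. The limits $r_j=\lim_k k^{-1}\sum_{t=1}^ku_tu_{t-j}$ exist, and $[r_{i-j}]_{i,j=1}^n>0$.

The bound 1 is a normalization. Under either assumption, $\Gamma_\theta=\lim_k\mathbb E\Phi_k/k$ exists and is positive definite. The normalized original CRLB is
$$\Sigma_{\rm CR}(\theta)=\sigma^2\Gamma_\theta^{-1}.$$
Under Assumption 2, almost every input path satisfies Assumption 3 with the same $\Gamma_\theta$.

**Definition 2.** Let $\tilde\theta_k=\hat\theta_k-\theta$. For a deterministic input, a protocol is *efficient at $\theta$* if
$$\sqrt k\,\tilde\theta_k\xrightarrow{d}\mathcal N(0,\Sigma_{\rm CR}(\theta))\quad\text{and}\quad k\,\mathbb E[\tilde\theta_k\tilde\theta_k^T]\to\Sigma_{\rm CR}(\theta).\tag{2}$$
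For a stochastic input, (2) is required conditionally on almost every input path.

For a stationary input, extend $d$ to all of $\mathbb Z$ and let $y^\circ=A^{-1}(Bu+d)$ be the stationary output.

**Definition 3.** For a Borel function $Q$ on $\mathbb R$ with finitely many values, write $Q_t=Q(u_t)$ and $h_\theta(Q)=H(Q_0\mid Q_{<0},y^\circ)$. The entropy of the input and its conditional entropy given the output are
$$h(u)=\sup_QH(Q_0\mid Q_{<0}),\qquad h_\theta=\sup_Qh_\theta(Q).$$

For a finitely valued input, $h(u)$ is the Shannon entropy rate, and $h_\theta$ is that rate minus the input–output information rate.

**Definition 4** (cf. Weiss, 2000). A sequence $u\in[-1,1]^{\mathbb Z}$ is *completely deterministic* if every weak limit point of the empirical measures $N^{-1}\sum_{t=1}^N\delta_{u^{(t)}}$ has zero entropy.

Almost every path of a bounded ergodic input with $h(u)=0$ has this property.

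## 3 Algorithm design

The least-squares (LS) equations contain input–input, output–output and input–output sums. The estimator knows the first kind, and the quantizer can report the second. Neither side can compute the third,
$$X_{ij}=\sum_{t=1}^Ny_{t-i}u_{t-j},\qquad 0\le i\le m,\quad 1\le j\le n.$$
We reconstruct these sums from approximations of the input.

### 3.1 The remote estimator

Fix a horizon $N$. Suppose the estimator holds *predictors* $\hat u_{t,l}\in[-1,1]$ of $u_{t+l}$, for $1\le t\le N$ and $l\ge-n$, which vanish for large $l$. Suppose it also holds reported values of
$$Y_{ij}=\sum_{t=1}^Ny_{t-i}y_{t-j},\qquad V_{li}=\sum_{t=1}^N\hat u_{t,l}\,y_{t-i},\qquad 0\le i,j\le m.\tag{3}$$

Let $\vartheta$ be a stable candidate parameter with polynomials $\bar A,\bar B$, and write $1/\bar A=\sum_{r\ge0}\gamma_rq^{-r}$. For each pair $(i,j)$ occurring in $X_{ij}$, define
$$c_t=\sum_{r\ge0}\gamma_ru_{t+r+i-j}\mathbf 1_{\{t+r+i\le N\}},\qquad \hat c_t=\sum_{r\ge0}\gamma_r\hat u_{t,r+i-j},$$
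$$\hat X_{ij}(\vartheta)=\sum_{t=1}^N\hat c_t(\bar Ay)_t+\sum_{t=1}^N(c_t-\hat c_t)(\bar Bu)_t.\tag{4}$$
The first sum is a linear combination of the $V_{li}$ and is evaluated from their reported values. The estimator computes the second sum directly.

Let $\Lambda(\vartheta)$ solve the LS equations with the reported $Y_{ij}$ and with $\hat X_{ij}(\vartheta)$ in place of $X_{ij}$. The estimate $\check\theta_N$ is obtained by applying $\Lambda$ to the zero vector $\lceil\log N\rceil$ times. Set $\check\theta_N=0$ if an unstable candidate or a singular matrix occurs, or if the result has norm greater than $N$.

### 3.2 A quantizer without feedback

Let $s_t=\operatorname{sign}(y_t)$, with $\operatorname{sign}(0)=1$. Call the time interval $(4^g,4^{g+1}]$ *stage $g$*, and divide it into *epochs* of length $2^g$. Put
$$L_g=\lfloor g/2\rfloor,\qquad F_g=(8g+2)\big[(m+1)2^{L_g}+(m+1)^2\big].$$
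Start at a stage $g\ge2$ from which $F_g+L_g<2^g$ always holds, and send arbitrary bits before it.

The last $F_g$ times of an epoch form its *report part*, and the others form its *sign part*. A time in the sign part is *active* unless it is one of the first $L_g$. The *context* of an active time $t$ is $\chi_t=(s_{t-1},\dots,s_{t-L_g})$.

> **Algorithm 1 (context-sum quantizer).** In each epoch of stage $g$:
>
> 1. During the sign part, transmit $s_t$.
> 2. For every context $\chi$ and every $0\le i\le m$, sum $y_{t-i}$ over the active times of this epoch with $\chi_t=\chi$.
> 3. During the report part, transmit these sums and the values of $Y_{ij}$ at the end of the sign part. Clip each number to $[-2^{4g},2^{4g}]$ and round it to a multiple of $2^{-4g}$.

The quantizer maintains $O(k^{1/4})$ running sums at time $k$.

At time $k$, let $N$ be the end of the sign part of the last completed epoch, so that $k-N=O(\sqrt k)$. Consider an active $t\le N$ in a stage with $4^g\ge\sqrt N$, and let $-n\le l\le g$. Define $\hat u_{t,l}$ as the average of $u_{t'+l}$ over the active times $t'$ in *earlier* epochs of the same stage with $\chi_{t'}=\chi_t$. Empty averages and all other predictors are zero. The estimator outputs $\hat\theta_k=\check\theta_N$.

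**Remark 1.** The contexts act as instrumental variables, in the manner of the grouping method of Wald (1940). The quantizer never learns what a context says about the input. Only the estimator does.

### 3.3 A quantizer with feedback

Fix $R\in[0,\infty)$. By Lemma A.1, the set $\{\theta\in\Theta:h_\theta\le R\}$ is the union of increasing compact sets $\mathcal K_\nu$, $\nu\ge1$. Let $Q^\nu$ round numbers in $[-1,1]$ to multiples of $1/\nu$.

Take the times $t_\nu$ of Lemma A.3. Enlarge them so that they increase, $t_\nu\ge\nu^2+1$, and the report below has at most $\sqrt t$ bits whenever $t\ge t_\nu$.

Divide the times after $t_1$ into consecutive blocks. The block following time $t$ has *level* $\nu=\max\{\nu':t_{\nu'}\le t\}$ and length $\ell=\lceil t/\nu\rceil\ge\sqrt t$. For $t'$ in this block and $-n\le l\le\nu$, put $\hat u_{t',l}=Q^\nu(u_{t'+l})$ if $t'+l$ lies in the block. All other predictors are zero.

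> **Algorithm 2.** At the end of the block following time $t$:
>
> 1. The estimator sends the $\lceil\ell(R+6/\nu)\rceil$-bit description of the rounded inputs given by Lemma A.3.
> 2. The quantizer decodes it with the help of its outputs.
> 3. During the next block, the quantizer reports the decoded block's contributions to the $V_{li}$, and the values of $Y_{ij}$ at that block's end. It clips each number to $[-t^2,t^2]$, rounds it to a multiple of $t^{-2}$, and sends one bit per sample.

At time $k$, let $N$ be the end of the last but one completed block, so that $N/k\to1$. The estimator resets the predictors to zero in blocks with $t<\sqrt N$ and outputs $\hat\theta_k=\check\theta_N$.

## 4 Main results

### 4.1 The difference between the remote estimate and the LS estimate

Define the prediction errors
$$\varepsilon_{N,l}=\frac1N\sum_{t=1}^N(u_{t+l}-\hat u_{t,l})^2.$$

**Theorem 1.** *Under Assumptions 1 and 3, let $N\to\infty$ along any sequence. Suppose the predictors, which may depend on $N$, satisfy:*

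*i) $\hat u_{t,l}$ is a function of $d_1^{t-1}$;*

*ii) $\{\varepsilon_{N,l}>\eta\}$ is negligible for every fixed $l$ and $\eta>0$;*

*iii) outside a negligible event, all numbers in (3) are reported with error at most 1.*

*Then*
$$\sqrt N(\check\theta_N-\theta)-\Gamma_\theta^{-1}S_N/\sqrt N\to0\quad\text{in }L^2,\tag{5}$$
*and $\check\theta_N$ satisfies both limits in (2).*

**Proof.** **Part 1: The error in the cross sums.** The zero initial condition gives $y_t=\sum_r\gamma_r(\bar Ay)_{t-r}$. Hence $X_{ij}=\sum_tc_t(\bar Ay)_t$. Also $(\bar Ay-\bar Bu)_t=d_t+\phi_t^T(\theta-\vartheta)$. With exact reports, (4) therefore gives
$$X_{ij}-\hat X_{ij}(\vartheta)=\sum_{t=1}^N(c_t-\hat c_t)\big(d_t+\phi_t^T(\theta-\vartheta)\big).\tag{6}$$

Let $\mathcal B$ be a closed ball of stable parameters centered at $\theta$. On $\mathcal B\cup\{0\}$ we have $|\gamma_r|\le C\lambda^r$ for some $\lambda\in(0,1)$. Put
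$$e_t^{ijr}=u_{t+r+i-j}\mathbf 1_{\{t+r+i\le N\}}-\hat u_{t,r+i-j},$$
$$M_N=\sum_{i,j,r}\lambda^r\Big|\sum_te_t^{ijr}d_t\Big|,\qquad E_N=\sum_{i,j,r}\lambda^r\Big(\frac1N\sum_t(e_t^{ijr})^2\Big)^{1/2}.$$
When the reporting errors are at most 1, (6) yields, simultaneously for all $\vartheta\in\mathcal B\cup\{0\}$,
$$|X_{ij}-\hat X_{ij}(\vartheta)|\le C\Big(1+M_N+E_N\sqrt{N\operatorname{tr}\Phi_N}\,\|\vartheta-\theta\|\Big).\tag{7}$$

**Part 2: Moment bounds.** Since $|e_t^{ijr}|\le2$, the variable $E_N$ is bounded and its tail in $r$ is uniformly small. By ii), $\{E_N>\eta\}$ is negligible for each $\eta>0$. By i), the inner sums in $M_N$ are martingale sums. Orthogonality and dominated convergence give $\|M_N\|_{L^2}=o(\sqrt N)$.

Burkholder's inequality shows that $M_N$ and $S_N$ have $L^p$ norms $O(\sqrt N)$ for every $p$. Each entry of $\Phi_N-\mathbb E\Phi_N$ is a polynomial of degree at most two in Gaussian variables, and stability makes its variance $O(N)$. Its $L^p$ norms are therefore also $O(\sqrt N)$.

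Let $\Omega_N$ be the event that the reporting errors are at most 1 and
$$E_N\le\eta,\qquad \|\Phi_N/N-\Gamma_\theta\|\le\eta,\qquad M_N+\|S_N\|\le\eta N.$$
Its complement is negligible for every fixed $\eta>0$.

**Part 3: The iteration.** Take $\eta$ small and $N$ large, and work on $\Omega_N$. The LS estimate $\theta^{\rm LS}=\theta+\Phi_N^{-1}S_N$ is within $C\eta$ of $\theta$. By (7), the perturbed normal matrix has an inverse of norm at most $C/N$, and
$$\|\Lambda(\vartheta)-\theta^{\rm LS}\|\le C(1+M_N)/N+CE_N\|\vartheta-\theta\|.$$
For small $\eta$, the map $\Lambda$ thus sends $\mathcal B\cup\{0\}$ into $\mathcal B$, and $CE_N\le1/2$. Iterating $\lceil\log N\rceil$ times gives
$$\|\check\theta_N-\theta^{\rm LS}\|\le C\big(1+M_N+E_N\|S_N\|\big)/N.$$
In addition,
$$\|\theta^{\rm LS}-\theta-\Gamma_\theta^{-1}S_N/N\|\le C\|\Phi_N/N-\Gamma_\theta\|\,\|S_N\|/N.$$
By Part 2 and Hölder's inequality, both right-hand sides are $o(N^{-1/2})$ in $L^2$. The complement of $\Omega_N$ contributes $o(1)$ to (5), because $\|\check\theta_N\|\le N$. This proves (5).

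Finally, $\mathbb ES_NS_N^T/N\to\sigma^2\Gamma_\theta$. The martingale central limit theorem applies because $\Phi_N/N\to\Gamma_\theta$ in probability and the increments have bounded fourth moments. Both limits in (2) follow. ∎

**Remark 2.** The prediction errors may tend to zero arbitrarily slowly. This is why the results below need no mixing or complexity rate for the input.

### 4.2 Asymptotic efficiency without feedback

**Theorem 2.** *Under Assumptions 1 and 3, if the input is completely deterministic, then Algorithm 1 is efficient at every $\theta\in\Theta$.*

**Proof.** Since $N/k\to1$, it suffices to verify the conditions of Theorem 1. Condition i) holds by construction.

**Part 1: The reports.** A predictor is constant over the active times with the same epoch and context. Hence each $V_{li}$ is a combination of reported sums with coefficients in $[-1,1]$. Its rounding error is at most
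$$\sum_{g\ge1}3\cdot2^g\cdot2^{g/2}\cdot2^{-4g}<1.$$
A number reported in stage $g$ is a sum of at most $4^{g+1}$ terms with bounded moments of every order. It is clipped with probability $O(4^{-gp})$ for every $p$. Only stages with $4^g\ge\sqrt N$ are used, so iii) holds.

**Part 2: Comparison with a fixed predictor.** We use the follow-the-leader argument (Cesa-Bianchi and Lugosi, 2006). Fix $l$, a stage $g$ that is used, and a context. Let $n_e\le2^g$ be the number of active times with this context in epoch $e$, omitting epochs with $n_e=0$. Let $\mathcal L_e(c)=\sum(u_{t+l}-c)^2$ over these times. Let $\mu_e$ minimize $\mathcal L_1+\dots+\mathcal L_e$, with $\mu_0=0$. The predictor in epoch $e$ is $\mu_{e-1}$.

Induction gives $\sum_e\mathcal L_e(\mu_e)\le\min_c\sum_e\mathcal L_e(c)$. Moreover,
$$\mathcal L_e(\mu_{e-1})-\mathcal L_e(\mu_e)\le4n_e|\mu_e-\mu_{e-1}|\le\frac{8\cdot2^g\,n_e}{n_1+\dots+n_e}.$$
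Thus the loss exceeds that of the best constant by $O(g2^g)$. Summing over contexts and stages gives $O(N^{3/4}\log N)$. The number of inactive or unused times obeys the same bound.

Consequently, for every fixed $L$ and $f:\{\pm1\}^L\to[-1,1]$, and all large $N$,
$$\varepsilon_{N,l}\le\frac1N\sum_{t=1}^N\big(u_{t+l}-f(s_{t-L}^{t-1})\big)^2+CN^{-1/4}\log N\tag{8}$$
on every noise path.

**Part 3: Past signs determine a zero-entropy input.** In this part, let $u$ have any stationary law of zero entropy, not necessarily ergodic, and let $s_t=\operatorname{sign}(y_t^\circ)$. We show that each $u_l$ is almost surely a function of $s_{<0}$.

For finitely valued $Q$, Lemma A.1 i) gives
$$H(s_0\mid s_{<0})-H\big(s_0\mid s_{<0},(Q_t)_{t\in\mathbb Z}\big)=\lim_k\frac{I(s_1^k;Q_1^k)}k\le\lim_k\frac{H(Q_1^k)}k=0.$$
Refining $Q$ through dyadic partitions yields $I(s_0;u\mid s_{<0})=0$. Stationarity and the chain rule then give $I(s_{-j}^0;u\mid s_{<-j})=0$. Hence
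$$\mathbb E[s_0\mid s_{<-j}]=\mathbb E[s_0\mid s_{<-j},u].\tag{9}$$

The contribution of $d_{<-j}$ to $y_0^\circ$ tends to zero in $L^2$, and $y_0^\circ\ne0$ almost surely. Therefore $\mathbb E[s_0\mid d_{<-j},u]\to\mathbb E[s_0\mid u]$ in $L^2$. Since $s_{<-j}$ is a function of $(d_{<-j},u)$, the right-hand side of (9) has the same limit. It follows that $\mathbb E[s_0\mid u]$ is almost surely a function of $s_{<-j}$ for every $j$.

Now $\mathbb E[s_0\mid u]$ is a strictly increasing function of $(A^{-1}Bu)_0$. By stationarity, $s_{<0}$ determines the entire sequence $A^{-1}Bu$. Since $B$ has no zero on the unit circle, $A/B$ is a summable two-sided filter. Applying it recovers $u$.

**Part 4: Verification of ii).** Return to the deterministic input, and suppose ii) fails for some $l$ and $\eta$. Then $N^p\,\mathbb P(\varepsilon_{N,l}>\eta)\to\infty$ along a subsequence, for some $p$. Pass to a further subsequence on which the empirical measures converge to a law $\mu$. This law is stationary and has zero entropy.

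By Part 3 and martingale convergence, there are $L$ and $f$ whose stationary mean square prediction error under $\mu$ is below $\eta/4$. Define
$$F(u,y)=\min\Big\{4,\ \big(u_l-f(\operatorname{sign}y_{-L}^{-1})\big)^2+4\sum_{i=1}^L(1-|y_{-i}|/\rho)^+\Big\}.$$
This function dominates the squared error, is continuous in $u$, and is uniformly Lipschitz in $y$. For small $\rho>0$, its stationary mean is below $\eta/2$.

The function $\bar F_\theta$ of Lemma A.2 is continuous in $u$. Its averages along the subsequence therefore converge to that mean. Lemma A.2 and (8) make $\mathbb P(\varepsilon_{N,l}>\eta)$ exponentially small along the subsequence, a contradiction. ∎

### 4.3 Asymptotic efficiency at the critical feedback rate

**Theorem 3.** *Under Assumptions 1 and 2, for every $R\in[0,\infty)$, Algorithm 2 is a one-bit protocol with feedback rate at most $R$. It is efficient at every $\theta\in\Theta$ with $h_\theta\le R$.*

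**Proof.** The levels and lengths of the blocks tend to infinity. Hence at most $Rk+o(k)$ feedback bits are sent by time $k$.

By the Borel–Cantelli lemma, almost every input path belongs to the sets $\mathcal U_\nu$ of Lemma A.3 for all large $\nu$. Fix such a path that also satisfies Assumption 3. If $h_\theta\le R$, then $\theta\in\mathcal K_\nu$ for all large $\nu$.

The predictors are now deterministic. The rounding errors tend to zero, and so does the fraction of times that are unused or within $|l|$ of a block boundary. Thus $\varepsilon_{N,l}\to0$, which gives conditions i) and ii) of Theorem 1.

For large $N$, the probability of a decoding error in any block that is used is at most $N\exp(-N^{1/4})$. Clipping in those blocks is negligible by Markov's inequality. The total rounding error in each reported quantity is at most $\sum_{t\ge2}t^{-2}<1$. This gives iii), and Theorem 1 applies. ∎

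### 4.4 Necessity of the critical feedback rate

In this subsection, the condition $|u_k|\le1$ in Assumption 2 may be weakened to $\mathbb Eu_0^2<\infty$.

**Theorem 4.** *Under Assumptions 1 and 2, consider a protocol with finite forward rate and feedback rate at most $R<\infty$. Let $\theta_0=(a_0,b_0)\in\Theta$ satisfy $h_{\theta_0}>R$, and put $v=(0,b_0)$. There are $c>0$, $k_0$ and a neighborhood of $\theta_0$ on which*
$$\mathbb E_\theta\operatorname{Var}\big(v^TS_k\mid u,\xi,\Pi_k\big)\ge ck,\qquad k\ge k_0.\tag{10}$$

**Proof.** Suppose not. Then the left-hand side of (10) is $o(k)$ along some sequence with $k\to\infty$ and $\theta=\theta_k\to\theta_0$. We work along this sequence.

Let $B_0$ be the input polynomial of $\theta_0$. Choose a finitely valued $Q$ and $\tau\in(0,\sigma)$ such that
$$h_{\theta_0}(Q)+\tfrac12\log(1-\tau^2/\sigma^2)>R.\tag{11}$$

**Part 1: A product bound.** Split the noise as $d=d'+d''$, where $d'$ and $d''$ are independent white Gaussian sequences of variances $\sigma^2-\tau^2$ and $\tau^2$. Define the following vectors in $\mathbb R^k$:
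$$x=(B_0u)_1^k,\qquad w=(Bu+d')_1^k,\qquad z=(Ay)_1^k=w+(d'')_1^k.$$
The vector $z$ determines $y_1^k$. Given $(w,\xi)$, the variables $u$ and $z$ are independent.

For a fixed seed, each value of the transcript imposes one condition on $u$, from the feedback words, and one on $z$, from the forward words. Conditioning on such a product event preserves independence. Hence $u$ and $z$ are independent given $G=(w,\xi,\Pi_k)$.

Put $K_x=\operatorname{Cov}(x\mid G)$ and $K_z=\operatorname{Cov}(z\mid G)$. The variable $v^TS_k=x^Td_1^k$ differs from $x^Tz$ by a function of $u$. Therefore
$$\mathbb E\operatorname{Var}(v^TS_k\mid u,\xi,\Pi_k)\ge\mathbb E\operatorname{Var}(x^Tz\mid u,G)=\mathbb E\,x^TK_zx\ge\mathbb E\operatorname{tr}(K_xK_z).\tag{12}$$
In particular, $\mathbb E\operatorname{tr}(K_xK_z)=o(k)$.

**Part 2: $K_z$ has few small eigenvalues.** The transcript has at most $\kappa k$ bits for some constant $\kappa$. Thus
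$$h_d(z\mid G)\ge\tfrac k2\log(2\pi e\tau^2)-\kappa k.$$
The Gaussian maximum entropy bound gives $\mathbb E\log\det(K_z/\tau^2)\ge-2\kappa k$. Also $\mathbb E\operatorname{tr}K_z\le k\tau^2$. Since $\log^+\lambda\le\lambda$, the eigenvalues $\lambda_i$ of $K_z/\tau^2$ satisfy
$$\mathbb E\sum_i\log^+(1/\lambda_i)\le(1+2\kappa)k.$$

Fix $\delta>0$ and put $\lambda_*=2^{-(1+2\kappa)/\delta}$. Let $P$ be the orthogonal projection onto the eigenvectors with $\lambda_i<\lambda_*$, and let $D$ be its rank. Both are functions of $G$, and
$$\mathbb ED\le\delta k,\qquad K_z\ge\tau^2\lambda_*(I_k-P).$$
With $\tilde x=x-\mathbb E[x\mid G]$, inequality (12) gives
$$\mathbb E\|(I_k-P)\tilde x\|^2=o(k).\tag{13}$$

**Part 3: We prove $H(Q_1^k\mid G)=o(k)$.** Let $\zeta=P(\tilde x+\omega)$, where $\omega\sim\mathcal N(0,I_k)$ is independent of everything else. Put $\hat x=\mathbb E[x\mid G]+\zeta$. By (13),
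$$\mathbb E\|x-\hat x\|^2\le\delta k+o(k).$$
The function $(D,T)\mapsto D\log(1+T/D)$ is concave and increasing in each argument. The Gaussian channel bound and Jensen's inequality therefore give
$$I(u;\zeta\mid G)\le\mathbb E\Big[\frac D2\log\Big(1+\frac{\operatorname{tr}K_x}D\Big)\Big]\le\frac{\delta k}2\log\Big(1+\frac{\mathbb Ex_1^2}\delta\Big).\tag{14}$$

The two-sided filter $1/B_0$ has exponentially decaying coefficients $\beta_j$. Hence $u_t^*=\sum_{j=1}^k\beta_{t-j}\hat x_j$ satisfies
$$\sum_{t=1}^k\mathbb E(u_t-u_t^*)^2\le C\delta k+o(k),$$
where $C$ does not depend on $\delta$.

Fix $\eta\in(0,1/4)$. Choose compact subsets of the level sets of $Q$ whose union contains $u_0$ with probability at least $1-\eta$. Their mutual distances exceed some $2\rho>0$. Guess $Q_t$ from the compact set nearest to $u_t^*$. The average error probability is at most $\eta+C\delta/\rho^2+o(1)$, which is below $2\eta$ for small $\delta$ and large $k$.

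Let $H_2$ be the binary entropy function and $|Q|$ the number of values of $Q$. Fano's inequality and (14) give
$$\limsup\frac{H(Q_1^k\mid G)}k\le H_2(2\eta)+2\eta\log|Q|+\frac\delta2\log\Big(1+\frac{\mathbb Ex_1^2}\delta\Big).$$
Letting $\delta\to0$ and then $\eta\to0$ proves the claim.

**Part 4: Counting the feedback.** Given $(z,\xi)$, the feedback words determine the transcript. Also, $(z,\xi)$ is independent of $u$ given $w$. Therefore
$$H(Q_1^k\mid G)\ge H(Q_1^k\mid w,z,\xi,\Pi_k)\ge H(Q_1^k\mid w)-Rk-o(k).$$
By Lemma A.1 ii), $\theta_k\to\theta_0$ and (11), the right-hand side is eventually at least a positive multiple of $k$. This contradicts Part 3. ∎

To cover biased estimators and both senses of efficiency, define the asymptotic risk
$$\mathcal R(\theta)=\lim_{M\to\infty}\limsup_{k\to\infty}\mathbb E_\theta\min\{k\|\tilde\theta_k\|^2,M\}.$$
Either limit in (2), whether conditional on the input or not, implies $\mathcal R(\theta)\le\operatorname{tr}\Sigma_{\rm CR}(\theta)$.

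**Theorem 5.** *Under Assumptions 1 and 2, every protocol with finite forward rate and feedback rate at most $R<\infty$ satisfies*
$$\mathcal R(\theta)>\operatorname{tr}\Sigma_{\rm CR}(\theta)$$
*for Lebesgue almost every $\theta\in\Theta$ with $h_\theta>R$. At these parameters, both limits in (2) fail.*

**Proof.** **Part 1: Localization.** Suppose that $h_\theta>R$ and $\mathcal R(\theta)\le\operatorname{tr}\Sigma_{\rm CR}(\theta)$ on a set of positive measure. By Egorov's theorem, this set has a subset $\mathcal E$ of positive measure such that, for every positive integer $M$,
$$\Big(\mathbb E_\theta\min\{k\|\tilde\theta_k\|^2,M\}-\operatorname{tr}\Sigma_{\rm CR}(\theta)\Big)^+\to0\quad\text{uniformly on }\mathcal E.$$
Let $\theta_0\in\mathcal E$ be a density point of $\mathcal E$, and put $\Sigma_0=\Sigma_{\rm CR}(\theta_0)$.

Fix $T>0$. Use the prior $\theta=\theta_0+T\alpha/\sqrt k$, where the coordinates of $\alpha$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. The prior probability of $\mathcal E$ tends to 1.

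Let $\theta_k^*$ be the projection of $\hat\theta_k$ onto the cube supporting the prior. Then
$$k\|\theta_k^*-\theta\|^2\le\min\{k\|\tilde\theta_k\|^2,\,4(m+n)T^2\}.$$
By continuity of $\Sigma_{\rm CR}$, the Bayes risk satisfies
$$\limsup_kk\,\mathbb E\|\theta_k^*-\theta\|^2\le\operatorname{tr}\Sigma_0.\tag{15}$$

**Part 2: The information bound.** Given $(u,\xi)$, the probability of each transcript is the Gaussian measure of a fixed set of outputs, and so is smooth in $\theta$. The score of $(u,\xi,\Pi_k)$ is the conditional expectation of the full score $S_k/\sigma^2$. Its Fisher information is
$$J_k(\theta)=\sigma^{-2}\mathbb E_\theta\Phi_k-\sigma^{-4}\mathbb E_\theta\operatorname{Cov}(S_k\mid u,\xi,\Pi_k).$$
The convergence $\mathbb E_\theta\Phi_k/k\to\Gamma_\theta$ is locally uniform. Hence the prior mean of $J_k/k$ is $\Sigma_0^{-1}-\Delta_k+o(1)$ with $\Delta_k\ge0$. By Theorem 4, $\operatorname{tr}\Delta_k\ge c'$ for large $k$, where $c'>0$ does not depend on $T$.

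The van Trees inequality states that the Bayes error matrix is at least the inverse of the sum of the mean Fisher information and the information of the prior (Gill and Levit, 1995). The latter is $k\pi^2T^{-2}I_{m+n}$. Convexity of $X\mapsto\operatorname{tr}X^{-1}$ now gives
$$\begin{aligned}k\,\mathbb E\|\theta_k^*-\theta\|^2&\ge\operatorname{tr}\big(\Sigma_0^{-1}-\Delta_k+\pi^2T^{-2}I_{m+n}+o(1)\big)^{-1}\\&\ge\operatorname{tr}\Sigma_0+c'\lambda_{\min}(\Sigma_0)^2-\pi^2T^{-2}\operatorname{tr}\Sigma_0^2-o(1).\end{aligned}$$
For large $T$, this contradicts (15). ∎

**Remark 3.** The exceptional null set cannot be removed, since the constant estimator $\hat\theta_k=\theta_0$ has zero risk at $\theta_0$. Theorems 3 and 5 also show that raising the forward rate from one bit to any finite value does not lower the critical feedback rate.

**Corollary 1.** *Let Assumption 1 hold.*

*i) Under Assumption 2, including boundedness, a one-bit protocol without feedback that is efficient at almost every $\theta\in\Theta$ exists if and only if $h(u)=0$. In that case Algorithm 1 is efficient at every $\theta\in\Theta$.*

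*ii) Let $\mathcal X$ be a nonempty, closed, shift-invariant set of sequences over a finite subset of $[-1,1]$. Suppose every invariant law on $\mathcal X$ satisfies the excitation condition of Assumption 2. A single one-bit protocol without feedback that is efficient for all $\theta\in\Theta$ and all $u\in\mathcal X$ satisfying Assumption 3 exists if and only if $\mathcal X$ has zero topological entropy.*

**Proof.** Sufficiency in i) is Theorem 2. If $h(u)>0$, Lemma A.1 iii) gives $h_\theta>0$ on the nonempty open subset of $\Theta$ where $\|b\|$ is small. Theorem 5 then proves necessity.

By the variational principle, the topological entropy of $\mathcal X$ is the supremum of the entropies of its invariant laws, and also of its ergodic laws (Walters, 1982). If it is zero, every $u\in\mathcal X$ is completely deterministic and Theorem 2 applies. Otherwise, apply i) to an ergodic law of positive entropy. ∎

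**Remark 4.** Positive entropy does not imply $h_\theta>0$ at every parameter. Suitably coded inputs of positive entropy can be recovered exactly from a noisy channel (Kieffer, 1981). This is why the threshold involves the conditional entropy.

## 5 Examples

**Example 1 (designed inputs).** Periodic signals, multisines and chirps $\cos(\alpha k^2+\beta k)$ are continuous readouts of dynamical systems with zero topological entropy. Whenever they satisfy Assumption 3, Algorithm 1 attains the original CRLB without knowing their periods, frequencies or phases.

**Example 2 (equal spectra, different answers).** The Rudin–Shapiro sequence and a sequence of independent fair signs are both $\pm1$-valued and white. They therefore have the same original CRLB. The first is completely deterministic, so it needs no feedback.

For the second, $h_\theta\ge H(u_0\mid(u_t)_{t\ne0},y^\circ)>0$ at every $\theta$, because Gaussian noise leaves both values of $u_0$ possible. For the system $y_k=bu_{k-1}+d_k$, put $s=b^2/\sigma^2$. The critical feedback rate is then
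$$h_\theta=\mathbb E\log\big(1+e^{-2s-2\sqrt sZ}\big),\qquad Z\sim\mathcal N(0,1),$$
which is about $0.51$ bit per sample when $s=1$.

**Example 3 (chaotic input).** The stationary process $u_{k+1}=1-2u_k^2$ with the arcsine law is white, has variance $1/2$, and has entropy one bit. Lemma A.1 iii) gives
$$1-\tfrac12\log\big(1+\|b\|^2/(2\sigma^2)\big)\le h_\theta\le1.$$
A feedback rate of one always suffices. Although the input obeys a deterministic recursion, its critical rate is positive when $\|b\|^2<6\sigma^2$.

**Example 4 (mixed input).** Let the input be a periodic signal with uniformly random phase plus independent white Gaussian noise. This is a stationary version of the input simulated by Liu et al. (2026). Here $h(u)=\infty$, so $h_\theta=\infty$. By Theorem 5, every protocol with finite rates misses the original CRLB at almost every parameter. For such inputs, no finite-rate link can replace the quantizer's direct access to the input.

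## 6 Conclusion

For stable Gaussian ARX systems under Assumptions 1 and 2, the critical feedback rate for attaining the original CRLB is the conditional entropy of the input given the output. One forward bit per sample suffices at that rate, and no finite forward rate compensates for a smaller one. Inputs of zero entropy need no feedback and share one universal quantizer.

Three questions remain. The first is the exact loss below the threshold for general ergodic inputs. The second is whether the $o(k)$ feedback bits of Algorithm 2 can be removed at parameters with $h_\theta=0<h(u)$. The third is whether the critical rate can be reached with computationally efficient decoding.

## Appendix A: Lemmas

**Lemma A.1.** *i) If $(X_t,W_t)$ is stationary and $X_t$ is finitely valued, then $k^{-1}H(X_1^k\mid W_1^k)$ is at least $H(X_0\mid X_{<0},W)$ and converges to it.*

*For the remaining parts, let the input be stationary, independent of the noise and of finite variance.*

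*ii) Let $\theta,\theta_0\in\Theta$ have input polynomials $B,B_0$. Let $w=Bu+d'$, where $d'$ is white Gaussian noise of variance $\sigma^2-\tau^2$, independent of $u$, and $0<\tau<\sigma$. With $\Delta=\mathbb E((B-B_0)u)_0^2$,*
$$\frac1kH(Q_1^k\mid w_1^k)\ge h_{\theta_0}(Q)-\frac12\log\frac{1+\Delta/\tau^2}{1-\tau^2/\sigma^2}.$$

*iii) The function $\theta\mapsto h_\theta$ is lower semicontinuous on $\Theta$, and*
$$h(u)-\tfrac12\log\big(1+\mathbb E(Bu)_0^2/\sigma^2\big)\le h_\theta\le h(u).$$

**Proof.** i) Expand the entropy by the chain rule. Every term is at least $H(X_0\mid X_{<0},W)$. All but $2L$ terms are at most $H(X_0\mid X_{-L}^{-1},W_{-L}^L)$, which decreases to that value as $L\to\infty$.

ii) Let $z=B_0u+d'+d''$, where $d''$ is independent white Gaussian noise of variance $\tau^2$. This process generates the same $\sigma$-field as the stationary output at $\theta_0$. By i),
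$$H(Q_1^k\mid w_1^k)\ge H(Q_1^k\mid w_1^k,z_1^k)\ge kh_{\theta_0}(Q)-I(u;w_1^k\mid z_1^k).$$
The last information is at most $h_d((w-z)_1^k)-k\,h_d(d'_1\mid d'_1+d''_1)$. The coordinates of $w-z$ have second moment $\Delta+\tau^2$. The variance of $d'_1$ given $d'_1+d''_1$ is $\tau^2(1-\tau^2/\sigma^2)$. The Gaussian maximum entropy bound gives the claim.

iii) The process $Bu+d$ is obtained from $w$ by adding independent noise. By i) and data processing, $h_\theta(Q)$ therefore obeys the lower bound in ii). Let $\theta\to\theta_0$ and then $\tau\to0$. This shows that $h_\theta(Q)$ is lower semicontinuous, and so is its supremum over $Q$. The lower bound on $h_\theta$ follows from i) and
$$I(u;(Bu+d)_1^k)\le\tfrac k2\log\big(1+\mathbb E(Bu)_0^2/\sigma^2\big).$$
The upper bound holds because conditioning reduces entropy. ∎

**Lemma A.2.** *Let $F(u,y_{-L}^L)$ be bounded, measurable, and Lipschitz in $y$ uniformly in $u\in[-1,1]^{\mathbb Z}$. Let $\bar F_\theta(u)$ be its expectation at $y=y^\circ$ for the fixed input $u$. For every compact $\mathcal K\subset\Theta$ and $\eta>0$, there is $c>0$ such that*
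$$\mathbb P_\theta\Big(\sum_{t\in\mathcal I}\big[F(u^{(t)},y_{t-L}^{t+L})-\bar F_\theta(u^{(t)})\big]>\eta|\mathcal I|\Big)\le e^{-c|\mathcal I|}$$
*for all sufficiently long intervals $\mathcal I$ of positive times, uniformly in $u$ and $\theta\in\mathcal K$.*

**Proof.** The map from noise to output has bounded $\ell^2$ gain on $\mathcal K$. Hence the sum is a $C\sqrt{|\mathcal I|}$-Lipschitz function of the noise. Its mean is $O(1)$, because $\mathbb E|y_t-y_t^\circ|$ decays exponentially in $t$. The Gaussian concentration inequality completes the proof. ∎

**Lemma A.3.** *Under Assumptions 1 and 2, for each $\nu$ there are a time $t_\nu$ and a set $\mathcal U_\nu$ of input paths, of probability at least $1-2^{-\nu}$, with the following property. Let $t\ge t_\nu$ and $\ell=\lceil t/\nu\rceil$. Using the shared seed, the string $(Q^\nu(u_j))_{t<j\le t+\ell}$ can be described by $\lceil\ell(R+6/\nu)\rceil$ bits and decoded with the help of $y_{t+1}^{t+\ell}$. The error probability is at most $e^{-\sqrt t}$ for every $u\in\mathcal U_\nu$ and $\theta\in\mathcal K_\nu$.*

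**Proof.** Write $Q=Q^\nu$, and assume that $\mathcal K_\nu$ is nonempty, since otherwise there is nothing to prove. For $\theta\in\mathcal K_\nu$, martingale convergence gives an $L$ with
$$H\big(Q_0\mid Q_{-L}^{-1},(y^\circ)_{-L}^L\big)<R+1/\nu.$$
Mix the corresponding conditional law with a small multiple of the uniform law, and approximate it in $L^1$ by one that is Lipschitz in $y$. This gives a conditional law $p$, bounded away from zero, for which
$$F=-\log p(Q_0\mid Q_{-L}^{-1},y_{-L}^L)$$
has stationary mean below $R+1/\nu$.

The function $\bar F_\theta(u)$ is continuous in $\theta$, uniformly in $u$. By compactness, finitely many such laws $p^1,\dots,p^J$, with a common $L$, serve all of $\mathcal K_\nu$. The same equicontinuity makes the ergodic theorem uniform over $\mathcal K_\nu$. We can therefore choose $t_\nu$ and $\mathcal U_\nu$ such that
$$\Big|\sum_{j=1}^t\bar F^a_\theta(u^{(j)})-t\,\mathbb E\bar F^a_\theta\Big|\le t/\nu^2$$
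for all $t\ge t_\nu$, $a\le J$, $\theta\in\mathcal K_\nu$ and $u\in\mathcal U_\nu$. For each such $\theta$, there is then an index $a$ for which the sum of $\bar F_\theta^a$ over the block is at most $\ell(R+4/\nu)$.

For a candidate string, define its $a$-th cost as the sum of $-\log p^a$ over the positions whose windows lie inside the block. The decoder lists the strings with at least one cost not exceeding $\ell(R+5/\nu)$. For each $a$, the sum of $2^{-\text{cost}}$ over all strings is $|Q|^{2L}$. Hence the list has at most
$$J|Q|^{2L}2^{\ell(R+5/\nu)}$$
members. By Lemma A.2 and $F^a\ge0$, it omits the true string with probability at most $e^{-c_\nu\ell}$.

Use the seed to assign independent uniform labels of $\lceil\ell(R+6/\nu)\rceil$ bits to all strings. Transmit the label of the true string, and decode to a list member with that label. The error probability is at most
$$e^{-c_\nu\ell}+J|Q|^{2L}2^{-\ell/\nu}.$$
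Since $\ell\ge t/\nu$, this is below $e^{-\sqrt t}$ after enlarging $t_\nu$. ∎

## References

Ahlswede, R. and Burnashev, M. V. (1990). On minimax estimation in the presence of side information about remote data. *Annals of Statistics*, 18, 141–171.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 702–732.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cover, T. M. (1975). A proof of the data compression theorem of Slepian and Wolf for ergodic sources. *IEEE Transactions on Information Theory*, 21, 226–228.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, 1, 1–49.

Furstenberg, H., Peres, Y. and Weiss, B. (1995). Perfect filtering and double disjointness. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31, 453–465.

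Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

Han, T. S. and Amari, S. (1998). Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory*, 44, 2300–2324.

Han, T. S. and Kobayashi, K. (1987). A dichotomy of functions F(X,Y) of correlated sources (X,Y) from the viewpoint of the achievable rate region. *IEEE Transactions on Information Theory*, 33, 69–76.

Kieffer, J. C. (1981). Zero-error stationary coding over stationary channels. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 113–126.

Li, X., Shao, M., Zhang, J.-F. and Zhao, Y. (2026). Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214.

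Liu, X., Ke, J., Shao, M. and Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.

Nair, G. N., Evans, R. J., Mareels, I. M. Y. and Moran, W. (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Transactions on Automatic Control*, 49, 1585–1597.

Ozarow, L. (1980). On a source-coding problem with two channels and three receivers. *Bell System Technical Journal*, 59, 1909–1921.

Shi, Y., Wang, Y., Johansson, K. H. and Rojas, C. R. (2026). Universal quantizer design for identification of systems with memory. arXiv:2611.20836.

Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19, 471–480.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics*, 11, 284–300.

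Walters, P. (1982). *An Introduction to Ergodic Theory*. Springer.

Wang, L. Y. and Yin, G. (2007). Asymptotically efficient parameter estimation using quantized output observations. *Automatica*, 43, 1178–1191.

Wang, L. Y., Zhang, J.-F. and Yin, G. (2003). System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48, 1892–1907.

Weiss, B. (2000). *Single Orbit Dynamics*. American Mathematical Society.

You, K. (2015). Recursive algorithms for parameter estimation with adaptive quantizer. *Automatica*, 52, 192–201.

Zhang, Z. and Berger, T. (1988). Estimation via compressed information. *IEEE Transactions on Information Theory*, 34, 198–211.
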